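# On the law of large numbers for non-associative convex combinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sample means in a complete metric space with a geodesic convex combination that satisfies the negative curvature axiom of Terán and Molchanov, but need not be commutative or associative. The strong law of large numbers is proved for integrable i.i.d. samples whenever the closed balls are compact and, together with the metric and the operation, definable in an o-minimal structure. No smoothness, strict convexity or uniqueness of geodesics is needed. Semialgebraic, uniformly convex Busemann spaces show that independence cannot be weakened here to $k$-wise independence for any $k$. Pairwise independence does suffice under another hypothesis, a first-order splitting of the distance, which holds in Banach spaces, Hadamard spaces and positive cones of $C^*$-algebras. Under it we obtain a uniform law for integrable, separably valued random multifunctions whose realizations have relatively compact range.

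*Keywords:* Convex combination space. Conical bicombing. Inductive mean. O-minimal structure. Random set. Strong law of large numbers.

## 1 Introduction

Terán [20] derived a uniform law of large numbers for random multifunctions from an abstract theorem of Terán and Molchanov [21], which was designed as a common framework for averaging outside Banach spaces. Its axioms are commutativity, associativity, continuity, convexification and negative curvature.

The algebraic axioms turned out to be restrictive. Thuan [22] showed that the part of such a space where the limits lie embeds in a Banach space, preserving distances and convex combinations. Geodesic averaging in a curved space is therefore not covered.

Without associativity one can still average by taking in the observations one at a time:
$$S_1=X_1,\qquad S_n=S_{n-1}\,\#_{1/n}\,X_n,$$
where $u\#_tv$ is the point at fraction $t$ of the way from $u$ to $v$. Sturm [19] proved the law of large numbers for these *inductive means* in Hadamard (complete CAT(0)) spaces; see [17, 18] for extensions. Lim and Pálfia [15] proved it for positive operators with the Thompson metric; see also [14]. These results use either comparison with a space of constant curvature or a differentiable structure. Laws valid in general Busemann spaces are known for other averages: the set of all iterated combinations of the sample [11], or the limit of an infinite symmetrization procedure [8, 16].

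We ask what negative curvature gives for $S_n$ itself. Our main result, Theorem 6, is that it yields the strong law for integrable i.i.d. samples in every *tame* space. This means that the closed balls are compact and that the balls, the metric and the operation are definable in an o-minimal structure; for instance, they may be semialgebraic. The space may be singular and its geodesics need not be unique.

In the classical settings, the limit is determined by the frequencies with which points occur in the sample. That is false in tame spaces. In Theorem 8 we construct a four-dimensional, uniformly convex, tame Busemann space in which the means of pairwise independent, identically distributed points diverge. Higher-dimensional versions defeat $k$-wise independence for any given $k$. The proof of Theorem 6 must therefore use arbitrarily long blocks of observations. It combines the theory of metric type [4] with an idea from stochastic games [2, 3]: a definable family of fixed points cannot oscillate. O-minimality has been used in a different way, to obtain uniform laws for subdifferentials, by Tian and Royset [23].

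We also give a condition under which pairwise independence is enough. This *splitting property* is shared by Banach spaces, Hadamard spaces and operator cones. Under it, Theorem 7 extends the uniform law of [20], with its separability assumption, to geodesic Minkowski averages of random multifunctions.

## 2 Convex combinations without associativity

Let $(\mathbf E,d)$ be a complete metric space with an operation $u\#_tv$, $t\in[0,1]$. We call $\mathbf E$ a *conical space* if the following hold.

- (G) (Geodesics) $u\#_0v=u$, $u\#_1v=v$ and $d(u\#_sv,u\#_tv)=|s-t|\,d(u,v)$.
- (N) (Negative curvature) $d(u\#_tv,u'\#_tv')\le(1-t)d(u,u')+t\,d(v,v')$.

Such an operation is a conical geodesic bicombing in the sense of [5], and (N) is axiom (iv) of [20]. If there are no other geodesics, $\mathbf E$ is a *Busemann space*.

Combinations with positive weights adding up to 1 are evaluated from left to right:
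$$[1,u_1]=u_1,\qquad [\lambda_i,u_i]_{i=1}^n=\Big[\frac{\lambda_i}{1-\lambda_n},u_i\Big]_{i=1}^{n-1}\#_{\lambda_n}u_n .$$
The inductive mean is $m(u_1,\dots,u_n)=[n^{-1},u_i]_{i=1}^n$. By (N) and induction,
$$d\big([\lambda_i,u_i]_{i=1}^n,[\lambda_i,v_i]_{i=1}^n\big)\le\sum_i\lambda_id(u_i,v_i).\tag{1}$$
Since $v\#_tv=v$, it follows that
$$d\big([\lambda_i,u_i]_{i=1}^n,v\big)\le\sum_i\lambda_id(u_i,v).\tag{2}$$
In particular, balls are closed under the operation.

We say that $\mathbf E$ is *tame* if every closed ball $C$ is compact and can be identified with a subset of some $\mathbf R^q$ so that $C$, the metric on $C$ and the map $(u,v,t)\mapsto u\#_tv$ on $C^2\times[0,1]$ are definable in one o-minimal expansion of the real field. Here are two families of examples.

(a) Take a finite complex of polytopes with definable norms. Suppose that it is a Busemann space in its length metric and that its cells embed isometrically. The distance is an infimum over chains with at most one step in each cell, so it is definable. The point $u\#_tv$ is determined by its distances to $u$ and $v$, so the operation is definable too. Finite CAT(0) cube complexes with the $\ell^p$ metric, $1<p<\infty$, are of this kind [10].

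(b) Let $\pi$ be a semialgebraic 1-Lipschitz retraction of $\mathbf R^q$, with a semialgebraic norm, onto a subset $\mathbf E$. Put $u\#_tv=\pi((1-t)u+tv)$. This covers the tight span of every finite metric space [6].

We say that $\mathbf E$ has the *splitting property* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $d(u,v)\ge\varepsilon$, there are 1-Lipschitz functions $\varphi,\psi:\mathbf E\to\mathbf R$ with $\varphi(u)=\psi(v)=0$ such that:

- (S1) if $d(u',u)\le\delta$ and $d(v',v)\le\delta$, then
$$d(u',v')\ge d(u,v)+\varphi(u')+\psi(v')-\varepsilon\,[d(u',u)+d(v',v)];$$
- (S2) if $\chi\in\{\varphi,\psi\}$, $z,a\in\mathbf E$, $0<t\le\tau\le1$ and $\tau d(z,a)\le\delta$, then
$$\frac{\chi(z\#_ta)-\chi(z)}{t}\le\frac{\chi(z\#_\tau a)-\chi(z)}{\tau}+\varepsilon\,d(z,a).$$

Thus the distance is supported, to first order, by a sum of two almost convex functions of one variable each. The property is unaffected by rescaling $d$.

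**Proposition 1.** *The following conical spaces have the splitting property: closed convex subsets of Banach spaces, Hadamard spaces, and the positive invertible elements of a unital $C^*$-algebra with the Thompson metric and the weighted geometric mean.*

*Proof.* Write $\rho=d(u,v)$. In a Banach space, take a norm one functional $f$ with $f(u-v)=\rho$, and put $\varphi=f(\cdot-u)$ and $\psi=-f(\cdot-v)$.

In a Hadamard space, put $\varphi=d(\cdot,v)-\rho$ and $\psi=d(u,\cdot)-\rho$. These are convex, which gives (S2). Let $r=d(u',u)+d(v',v)$ and $e=d(u',v')-\rho$, so that $|e|\le r$. The quadrilateral inequality (see [19]) gives
$$d(u',v)^2+d(u,v')^2\le d(u',v')^2+\rho^2+r^2.$$
Expanding the squares, $\varphi(u')+\psi(v')\le e+r^2/\rho$. Hence (S1) holds with $\delta=\varepsilon^2/2$.

In the third case, $d(z,a)=\|L\|$ and $z\#_ta=z^{1/2}e^{tL}z^{1/2}$, where $L=\log(z^{-1/2}az^{-1/2})$; see [15] for (N). After exchanging $u$ and $v$ if necessary, some state $s$ satisfies $s(v^{-1/2}uv^{-1/2})=e^\rho$. Put
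$$f(z)=\log s(v^{-1/2}zv^{-1/2}),\qquad\varphi=f-\rho,\qquad\psi=-f.$$
Since $z\le e^{d(z,z')}z'$, the function $f$ is 1-Lipschitz, and (S1) follows. Moreover, $f(z\#_ta)=\log\int e^{t\lambda}\,d\nu(\lambda)$ for a positive measure $\nu$ on the spectrum of $L$. Its second derivative in $t$ lies in $[0,d(z,a)^2]$, so (S2) holds with $\delta=\varepsilon$. $\square$

## 3 Preliminaries

We use three facts about o-minimal structures [7].

- A set described by a first-order formula in terms of definable sets and real constants is definable.
- A definable subset of $\mathbf R$ is a finite union of points and intervals.
- A definable family of sets has finite Vapnik–Chervonenkis dimension [7, Chapter 5].

For a map $f$ from $\{0,1\}^N$ to a metric space, the *edges* of $f$ are the $N2^{N-1}$ distances between images of adjacent vertices. Its *diagonals* are the $2^{N-1}$ distances between images of opposite vertices.

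**Theorem 2** (Bourgain, Milman and Wolfson [4]). *Every metric space $C$ satisfies one of the following.*

*(a) For all $k\in\mathbf N$ and $\delta>0$ there are $r>0$ and $f:\{0,1\}^k\to C$ such that, for all $s,s'$,*
$$r\|s-s'\|_1\le d(f(s),f(s'))\le(1+\delta)r\|s-s'\|_1 .$$

*(b) There are $p>1$ and $K<\infty$ such that, for every $N$ and every $f:\{0,1\}^N\to C$,*
$$\sum\text{diagonals}^2\le K^2N^{2/p-1}\sum\text{edges}^2 .$$

Let $\mathcal X$ be any non-empty set. Following [20, Remark 1], let $\mathcal U$ consist of the maps $u$ from $\mathcal X$ to the non-empty compact subsets of $\mathbf E$ for which $R(u)=\bigcup_xu(x)$ is relatively compact. If $\mathcal X$ is a compact metric space, $\mathcal U$ contains all upper semicontinuous multifunctions with such values. The space $\mathcal U$ is complete under
$$H(u,v)=\sup_{x\in\mathcal X}d_H(u(x),v(x)),$$
where $d_H$ is the Hausdorff metric. The single-valued maps form a closed subspace $\mathcal U_1$, which is just $\mathbf E$ when $\mathcal X$ is a point.

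Define
$$(u\#_tv)(x)=\{a\#_tb: a\in u(x),\ b\in v(x)\}.$$
This operation inherits (N), and hence (1). Note that
$$m(u_1,\dots,u_n)(x)=\{m(a_1,\dots,a_n):a_i\in u_i(x)\}.$$

A random element $X$ of $\mathcal U$ is *integrable* if it is Borel, has essentially separable range, and $EH(X,u)<\infty$ for some $u$. It is *elementary* if it takes finitely many values $u$, each with $R(u)$ finite.

**Lemma 3.** *Let $X_n$ be pairwise independent copies of an integrable random element $X$ of $\mathcal V$, where $\mathcal V$ is $\mathcal U$ or $\mathcal U_1$. Suppose that, for every Borel map $\pi:\mathcal V\to\mathcal V$ with $\pi(X)$ elementary, the means of $\pi(X_n)$ converge almost surely to a constant determined by the law of $\pi(X)$. Then the means of $X_n$ converge almost surely to a constant determined by the law of $X$.*

*Proof.* The elements with finite $R(u)$ are dense in $\mathcal V$, as one sees by moving each point of $R(u)$ to a finite net. Take a sequence of them whose closure contains $X$ almost surely, and let $\pi_r$ choose the first nearest one among the first $r$. By dominated convergence, $\varepsilon_r=EH(X,\pi_rX)\to0$. By (1) and Etemadi's strong law [9], almost surely
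$$\limsup_nH\big(m(X_1,\dots,X_n),\,m(\pi_rX_1,\dots,\pi_rX_n)\big)\le\varepsilon_r .$$
So the limits for the $\pi_rX$ form a Cauchy sequence, and the means of $X_n$ converge to its limit. $\square$

## 4 Means of long words

For a word $w=(w_1,\dots,w_N)$ whose letters are points of $\mathbf E$, write
$$T_w^tz=(\cdots((z\#_tw_1)\#_tw_2)\cdots)\#_tw_N .$$
This map is $(1-t)^N$-Lipschitz, and in a bounded set it moves points by $O(Nt)$. The next lemma finds a point that a typical word moves much less.

**Lemma 4.** *Let $C$ be a closed ball in a tame conical space, and let $\mu$ be a probability measure with finite support $A\subset C$. For every $\varepsilon>0$ there are $N\in\mathbf N$ and a map $z:(0,1)\to C$, having a limit as $t\to0$, such that*
$$\sum_{w\in A^N}\mu^N(w)\,d\big(T^t_wz(t),z(t)\big)\le\varepsilon Nt\qquad(0<t<1).\tag{3}$$

*Proof.* Let $D$ be the diameter of $C$.

(a) *Alternative (b) of Theorem 2 holds for $C$.* Otherwise, given $k$, take $f$ and $r$ as in alternative (a) with $\delta=1/k$. Let $e_1,\dots,e_k$ be the unit vectors, and let $1_I$ be the indicator vector of $I\subset\{1,\dots,k\}$. Then $\|e_i-1_I\|_1$ is $|I|-1$ for $i\in I$ and $|I|+1$ for $i\notin I$. Thus the closed ball with centre $f(1_I)$ and radius $r|I|$ contains $f(e_i)$ exactly when $i\in I$. The balls of $C$ would shatter arbitrarily large sets, although they form a definable family.

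(b) *Concentration.* Let $W,W'$ be independent with law $\mu^N$, and fix $z\in C$ and $t$. For $s\in\{0,1\}^N$, let $W^s$ have $i$-th letter $W_i$ if $s_i=0$ and $W'_i$ if $s_i=1$. By (N), each edge of the map $s\mapsto T^t_{W^s}z$ is at most $tD$. Each diagonal has the law of $d(T^t_Wz,T^t_{W'}z)$. Taking expectations in Theorem 2(b),
$$E\,d(T^t_Wz,T^t_{W'}z)\le KN^{1/p}tD.$$
Fix $N$ so large that $KDN^{1/p}\le\varepsilon N$. This choice depends on neither $z$ nor $t$.

(c) *A fixed point.* Enumerate $A^N$ in any fixed order, and put
$$\Psi_t(z)=[\mu^N(w),T^t_wz]_{w\in A^N}.$$
By (1), this is a $(1-t)^N$-Lipschitz map of $C$ into itself. Let $z(t)$ be its unique fixed point. By (2), for each word $w'$,
$$d\big(z(t),T^t_{w'}z(t)\big)\le\sum_w\mu^N(w)\,d\big(T^t_wz(t),T^t_{w'}z(t)\big).$$
Averaging over $w'$ and using (b) gives (3).

(d) *Convergence.* The map $(t,z)\mapsto\Psi_t(z)$ is a finite composition of definable maps, so $t\mapsto z(t)$ is definable. By compactness, $z(t)$ has a cluster point $z_*$ as $t\to0$. For each $r>0$, the set $\{t:d(z(t),z_*)<r\}$ is definable and accumulates at $0$, so it contains an interval $(0,t_r)$. Hence $z(t)\to z_*$. $\square$

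Under the splitting property, the mean of a long word depends only on the local frequencies of its letters. The division into blocks used below is familiar from stochastic approximation and from [12, 15]. For a word $w$ of length $n$, put
$$F_w(a,s)=n^{-1}\,\mathrm{card}\{i\le ns:w_i=a\},\qquad 0\le s\le1 .$$

**Lemma 5.** *Let $\mathbf E$ be a conical space with the splitting property, and let $A\subset\mathbf E$ be finite. Let $w^\nu,\tilde w^\nu$ be words over $A$ whose lengths, not necessarily equal, tend to infinity. If $F_{w^\nu}(a,s)-F_{\tilde w^\nu}(a,s)\to0$ for all $a$ and $s$, then $d(m(w^\nu),m(\tilde w^\nu))\to0$.*

*Proof.* Rescale so that $A$ has diameter at most 1. By (2), any two means of words over $A$ are then at distance at most 1. We drop the index $\nu$. Let $u(s)$ be the mean of the first $\lfloor ns\rfloor$ letters of $w$, where $n$ is its length. Define $v(s)$ likewise from $\tilde w$.

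If the conclusion fails, we may pass to a subsequence along which $d(u(1),v(1))\ge11\varepsilon$ for some $\varepsilon>0$. Take $\delta\le1$ from the splitting property, and put $\theta=\varepsilon\delta/4$. We claim that, for $0<s\le1$ and $c\ge11\varepsilon$,
$$\liminf d(u(s),v(s))\ge c\quad\Longrightarrow\quad\liminf d\big(u(se^{-\theta}),v(se^{-\theta})\big)\ge c+\varepsilon\theta.\tag{4}$$
Finitely many applications of (4) produce a distance greater than 1, which is impossible.

To prove (4), write $u=u(s)$, $v=v(s)$, $u'=u(se^{-\theta})$, $v'=v(se^{-\theta})$ and $\rho=d(u,v)$. For large $\nu$ we can choose $\varphi,\psi$ for the pair $u,v$. Put
$$\alpha_a=\varphi(u\#_\delta a)/\delta,\qquad\beta_a=\psi(v\#_\delta a)/\delta .$$
These numbers lie in $[-1,1]$. By (N) and (S1),
$$(1-\delta)\rho\ge d(u\#_\delta a,v\#_\delta a)\ge\rho+\delta(\alpha_a+\beta_a)-2\varepsilon\delta,$$
so that
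$$\alpha_a+\beta_a\le-\rho+2\varepsilon.\tag{5}$$

Consider the indices $i$ with $nse^{-\theta}<i\le ns$. The sum of $1/i$ over them tends to $\theta$. Hence, for large $\nu$, every partial mean $z$ from $u'$ to $u$ lies within $2\theta$ of $u$, and $1/i\le\delta$. By (S2) with $\tau=\delta$,
$$\varphi(z\#_{1/i}a)-\varphi(z)\le\frac1i\Big(\alpha_a+\frac{4\theta}\delta+\varepsilon\Big)=\frac{\alpha_a+2\varepsilon}i .$$
Summing over these indices,
$$-\varphi(u')\le\sum_a\lambda_a(\alpha_a+2\varepsilon),\qquad\lambda_a=\int_{(se^{-\theta},s]}r^{-1}\,dF_w(a,r).$$
In the same way $-\psi(v')\le\sum_a\tilde\lambda_a(\beta_a+2\varepsilon)$. Integration by parts gives $\lambda_a-\tilde\lambda_a\to0$, and $\sum_a\lambda_a\to\theta$. So (5) yields
$$\varphi(u')+\psi(v')\ge\theta(\rho-6\varepsilon)-o(1).$$
Applying (S1) once more, $d(u',v')\ge\rho+\theta(\rho-10\varepsilon)-o(1)$. This proves (4). $\square$

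## 5 Laws of large numbers

Throughout this section, $S_n=m(X_1,\dots,X_n)$.

**Theorem 6.** *Let $\mathbf E$ be a tame conical space. Let $X_n$ be i.i.d. random points of $\mathbf E$ with $Ed(X_1,u)<\infty$ for some $u$. Then $S_n$ converges almost surely to a point that depends only on the law of $X_1$.*

*More generally, if $X_n$ are i.i.d. copies of an integrable random element $X$ of $\mathcal U_1$, there is $\mathcal E\in\mathcal U_1$, depending only on the law of $X$, such that*
$$\sup_{x\in\mathcal X}d(S_n(x),\mathcal E(x))\to0$$
*almost surely.*

*Proof.* By Lemma 3 we may assume that $X$ is elementary. There are then only finitely many distinct random points among the $X(x)$, $x\in\mathcal X$. So it suffices to treat random points whose law $\mu$ has finite support $A$. Let $C\supset A$ be a closed ball, of diameter $D$. Fix $0<\varepsilon\le1$, take $N$ and $z(t)$ from Lemma 4, and let $z_\varepsilon=\lim_{t\to0}z(t)$.

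Choose a multiple $n_0$ of $N$ with $\varepsilon n_0>N$, and define
$$M_k=\lfloor\varepsilon n_k/N\rfloor,\qquad n_{k+1}=n_k+NM_k .$$
The observations with indices in $(n_k,n_{k+1}]$ form $M_k$ consecutive words of length $N$. Since $n_{k+1}/n_k\to1+\varepsilon$, the ordinary strong law shows that the frequency of each $w\in A^N$ among these words tends almost surely to $\mu^N(w)$. Fix an outcome for which this holds.

Put $t=1/n_k$. For $n_k<n\le n_{k+1}$ we have $|1/n-t|\le\varepsilon t$. By (G), replacing the weight $1/n$ by $t$ changes one step by at most $\varepsilon tD$. Thus, if $w=(X_{n+1},\dots,X_{n+N})$ is one of the $M_k$ words,
$$d(S_{n+N},z(t))\le(1-t)^Nd(S_n,z(t))+d\big(T^t_wz(t),z(t)\big)+N\varepsilon tD.$$
The middle term is at most $NtD$. By (3) and the convergence of frequencies, its average over the $M_k$ words is at most $Nt(\varepsilon+o(1))$. Iterating,
$$d(S_{n_{k+1}},z(t))\le(1-t)^{NM_k}d(S_{n_k},z(t))+NM_kt\,\big(\varepsilon+\varepsilon D+o(1)\big).$$

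As $k\to\infty$, we have $NM_kt\to\varepsilon$ and $z(t)\to z_\varepsilon$. Therefore $L=\limsup_kd(S_{n_k},z_\varepsilon)$ satisfies
$$L\le e^{-\varepsilon}L+\varepsilon^2(1+D),$$
whence $L\le2\varepsilon(1+D)$. Between the times $n_k$ and $n_{k+1}$, the mean moves by at most $\varepsilon D$. Consequently,
$$\limsup_nd(S_n,z_\varepsilon)\le(2+3D)\varepsilon\qquad\text{almost surely.}$$
The points $z_\varepsilon$ are not random. Letting $\varepsilon\to0$ along a sequence, they form a Cauchy sequence, and $S_n$ converges almost surely to its limit. $\square$

*Remark 1.* For finitely supported $\mu$, independence entered only through the frequencies of blocks. The conclusion therefore holds for every deterministic sequence whose consecutive words of length $N$ have frequencies $\mu^N$, for all $N$.

The second law allows set values and weaker independence.

**Theorem 7.** *Let $\mathbf E$ be a conical space with the splitting property, and let $X$ be an integrable random element of $\mathcal U$. There is $\mathcal E\in\mathcal U$, depending only on the law of $X$, such that*
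$$\sup_{x\in\mathcal X}d_H(S_n(x),\mathcal E(x))\to0$$
*almost surely, for every sequence $X_n$ of pairwise independent copies of $X$.*

*Proof.* By Lemma 3, assume that $X$ takes the values $u_1,\dots,u_r$ with positive probabilities $p_1,\dots,p_r$, and that all $R(u_j)$ lie in a finite set $A$. Call a sequence in $\{1,\dots,r\}$ *typical* if each $j$ has limiting frequency $p_j$. By [9], the sequence of labels of the $X_n$ is almost surely typical. Since $\mathcal U$ is complete, it suffices to show that any two typical sequences $(j_i)$ and $(\tilde\jmath_i)$ satisfy
$$H\big(m(u_{j_1},\dots,u_{j_n}),\,m(u_{\tilde\jmath_1},\dots,u_{\tilde\jmath_{\tilde n}})\big)\to0\qquad(n,\tilde n\to\infty).$$

Suppose not. After exchanging the two sequences if necessary, there are $c>0$, lengths $n_\nu,\tilde n_\nu\to\infty$, points $x_\nu\in\mathcal X$, and words $w^\nu$ of length $n_\nu$ with $w^\nu_i\in u_{j_i}(x_\nu)$, such that
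$$d(m(w^\nu),m(\tilde w))\ge c\tag{6}$$
for every word $\tilde w$ of length $\tilde n_\nu$ with $\tilde w_i\in u_{\tilde\jmath_i}(x_\nu)$.

Pass to a subsequence on which the sets $A_j=u_j(x_\nu)\subset A$ do not depend on $\nu$. By Helly's selection theorem, we may also assume that
$$n_\nu^{-1}\,\mathrm{card}\{i\le n_\nu s:j_i=j,\ w^\nu_i=a\}\to G_{j,a}(s)$$
for all $j,a,s$. The functions $G_{j,a}$ are non-decreasing, vanish unless $a\in A_j$, and satisfy $\sum_aG_{j,a}(s)=p_js$.

Divide $(0,1]$ into $q$ equal intervals. For each such interval $I$ and each $j$, there are $(p_j/q+o(1))\tilde n_\nu$ indices $i$ with $i/\tilde n_\nu\in I$ and $\tilde\jmath_i=j$. Give these indices letters $a\in A_j$ in proportion, up to rounding, to the increments of $G_{j,a}$ over $I$. The resulting words satisfy
$$\limsup_\nu\ \sup_{a,s}\Big|F_{\tilde w^\nu}(a,s)-\sum_jG_{j,a}(s)\Big|\le1/q.$$
If $q$ tends to infinity slowly enough with $\nu$, Lemma 5 applies to $w^\nu$ and $\tilde w^\nu$. This contradicts (6). $\square$

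*Remark 2.* For $\mathbf E=\mathbf R^d$, $S_n$ is the Minkowski average, and Theorem 7 gives the convergence in [1] and in [20, Theorem 4]. For random points it gives the convergence in the strong laws of Sturm [19] and of Lim and Pálfia [15], under pairwise independence and a first moment. The statements for random sets and multifunctions in those two settings appear to be new.

*Remark 3.* In both theorems the limit deserves to be called an expectation. It fixes constant single-valued maps. Moreover, (1), applied to i.i.d. copies of a pair $(X,Y)$, shows that the limits for $X$ and $Y$ are at distance at most $EH(X,Y)$.

## 6 A space in which the order of the sample matters

We now show that the independence assumption in Theorem 6 cannot be relaxed as it was in Theorem 7. A conical space is *uniformly convex* if for each $c>0$ there is $\delta>0$ such that, for all $R>0$,
$$d(z,p)\le R,\quad d(z,p')\le R,\quad d(p,p')\ge cR\quad\Longrightarrow\quad d(z,p\#_{1/2}p')\le(1-\delta)R.$$
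Midpoints are then unique, so the space is a Busemann space.

**Theorem 8.** *Let $k\ge3$ be odd and $0<\varepsilon\le1/3$. There is a tame, uniformly convex conical space $Z$ of dimension $k+1$, which is $(1+3\varepsilon)$-bi-Lipschitz to a Hadamard space, and a finitely supported law $\mu$ on $Z$, with the following properties.*

*(a) There are two periodic sequences, both with frequencies $\mu$, whose means have different limits.*

*(b) There is a $(k-1)$-wise independent sequence with common law $\mu$ whose means do not converge in distribution.*

Ivanov and Lytchak [13, Section 6] obtained unusual Busemann spaces by attaching a ray to a normed plane. We start from a similar space and add a height coordinate, which is twisted at the attaching point.

*Proof.* **The space.** On $\mathbf R^k$ put
$$\omega(u)=\kappa\,\frac{u_1\cdots u_k}{|u|^{k-1}},\qquad\omega(0)=0.$$
This function is odd, positively homogeneous and Lipschitz. Choose $0<\kappa\le\varepsilon$ so small that both functions $n_\pm(u)=\varepsilon|u|\pm\omega(u)$ are convex. This is possible because, at a unit vector $u$, the Hessian of $|\cdot|$ is the orthogonal projection onto $u^\perp$, while that of $\omega$ annihilates $u$ and is $O(\kappa)$. Being positively homogeneous, $n_\pm$ are subadditive.

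Let
$$B=\{(u,r)\in\mathbf R^k\times[0,\infty):u=0\text{ or }r=0\},\qquad\rho=|u-u'|+|r-r'|.$$
This is a Hadamard space. Let $Z=B\times\mathbf R$. For $p=(u,r,h)$ and $p'=(u',r',h')$, define
$$\eta(p,p')=h'-h-\omega(u'-u),\qquad d=2\varepsilon\rho+\sqrt{\rho^2+\eta^2}.$$
The functions
$$f_\pm(p,p')=\varepsilon\rho\mp\eta=\pm(h-h')+n_\pm(u'-u)+\varepsilon|r-r'|$$
satisfy the triangle inequality. Also,
$$d=\sup\big\{(\alpha+(2-\beta)\varepsilon)\rho+\beta f_\pm:\ \alpha,\beta\ge0,\ \alpha^2+\beta^2=1\big\},\tag{7}$$
where both signs are allowed. Hence $d$ is a metric. Since $|\omega(u)|\le\varepsilon|u|$, the product metric $d_0=\sqrt{\rho^2+(h-h')^2}$ satisfies $d_0\le d\le(1+3\varepsilon)d_0$. So closed balls are compact.

Define $p\#_tp'$ to lie above the corresponding point of the geodesic in $B$, at the height given by $\eta(p,p\#_tp')=t\,\eta(p,p')$. Along a geodesic of $B$, the coordinate $u$ moves monotonically on a segment. Therefore $\eta$ is additive along the lifted curve, and (G) holds. The metric and the operation are semialgebraic.

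Each of these curves is affine in the coordinates unless it crosses the axis $u=0$, $r=0$ from one piece to the other. In that case $|u|-r$ and $h-\omega(u)$ are affine in $t$.

**Negative curvature.** By (7), it suffices to prove that $f_\pm$ is convex along any two such curves $(u_1,r_1,h_1)$ and $(u_2,r_2,h_2)$. This is clear away from the crossing times. At a crossing time $t_0$ we must check that the second difference
$$\Delta=f(t_0+\tau)+f(t_0-\tau)-2f(t_0)$$
is non-negative for small $\tau$.

Exchanging the curves exchanges $f_+$ and $f_-$, and so does changing the signs of $\omega$ and $h$. We may also reverse time. So assume that $f=f_+$, write $n=n_+$, and let $(u_1,r_1)$ equal $(v,0)$ at $t_0+\tau$ and $(0,|v|)$ at $t_0-\tau$. The second difference of $h_1$ is then $\omega(v)$. There are four cases.

1. The second curve stays in $r=0$, with $u_2(t_0\pm\tau)=u\pm w$. Then
$$\Delta=n(v)+n(u+w-v)+n(u-w)-n(2u)\ge0.$$
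2. It stays in $u=0$, with $r_2(t_0\pm\tau)=r\pm s$. Then
$$\Delta=\varepsilon\big(|v|+|r+s|+\big|r-s-|v|\big|-2r\big)\ge0.$$
3. It crosses in the same direction, with $u_2(t_0+\tau)=v'$. Then
$$\Delta=\omega(v)-\omega(v')+n(v'-v)+\varepsilon\big||v|-|v'|\big|\ge n(v)-n(v')+n(v'-v)\ge0.$$
4. It crosses in the opposite direction, with $u_2(t_0-\tau)=v'$. Then $\Delta=2\varepsilon(|v|+|v'|)\ge0$.

Thus $Z$ is a tame conical space.

**Uniform convexity.** Dilations of the coordinates rescale $d$ and preserve the operation, so we may take $R=1$. Consider sequences with $d(z,p)\le1$, $d(z,p')\le1$ and $d(z,\bar p)\to1$, where $\bar p=p\#_{1/2}p'$. We must show that $d(p,p')\to0$.

Put $V(p)=(\rho(z,p),\eta(z,p))$. Then $d(z,p)=\|V(p)\|$ for the strictly convex norm $\|(a,b)\|=2\varepsilon|a|+\sqrt{a^2+b^2}$. Write
$$\bar V=\tfrac12(V(p)+V(p')),\qquad\bar V-V(\bar p)=(a,b).$$
The convexity of $f_\pm$ gives $|b|\le\varepsilon a$, and therefore
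$$d(z,\bar p)\le\|\bar V\|-2\varepsilon a+|b|\le\|\bar V\|-\varepsilon a.$$
Hence $a\to0$ and $\|\bar V\|\to1$, so $V(p)-V(p')\to0$. The CAT(0) inequality in $B$ now gives $\rho(p,p')\to0$. Together with $\eta(z,p)-\eta(z,p')\to0$, this gives $h-h'\to0$, as required.

**Sums.** Put $p\oplus q=2(p\#_{1/2}q)$, the factor acting on all coordinates. From the affine coordinates along geodesics described above,
$$p\#_tq=((1-t)p)\oplus(tq).$$
So $Y_n=nS_n$ satisfies $Y_0=0$ and $Y_n=Y_{n-1}\oplus X_n$. By (N), $\oplus$ is 1-Lipschitz in each variable. It commutes with vertical translations of its first variable, and these translations are isometries.

Let $\mu$ give mass $1/(2k+2)$ to each point $(\pm e_j,0,0)$, abbreviated $\pm e_j$, and mass $1/(k+1)$ to $c=(0,\sqrt k,0)$. A *run* is a word $s_1e_1,\dots,s_ke_k,c$ with $s_j=\pm1$. Added to a point of the axis, a run returns to the axis and changes the height by
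$$-\gamma\,s_1\cdots s_k,\qquad\gamma=\kappa k^{-(k-1)/2}.\tag{8}$$
The same is true if its first $k$ letters are permuted.

Concatenate all runs with $s_1\cdots s_k=1$ and repeat the result periodically. This sequence has frequencies $\mu$, and its means converge to $(0,0,-\gamma/(k+1))$. The runs with product $-1$ give the opposite height. This proves (a).

**The sequence for (b).** Start with i.i.d. points $X_n$ of law $\mu$. Each is given by a uniform *type* in $\{1,\dots,k,c\}$ and an independent fair sign, which is ignored for type $c$. The symmetry $(u,r,h)\mapsto(-u,r,-h)$ gives $Eh(Y_n)=0$.

Let $R_n$ be the value of $|u|+r$ at $Y_n$. The conditional expectation of $R_{n+1}^2-R_n^2$ given $Y_n$ is
$$\frac{2(k-\sqrt k\,R_n)}{k+1}\quad\text{if }r=0,\qquad\frac{2(k-(k-\sqrt k)R_n)}{k+1}\quad\text{if }u=0.$$
Both are at most $2(k-R_n)/(k+1)$. Summing,
$$\sum_{i<n}ER_i\le kn.\tag{9}$$

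Fix an integer $\ell$ with $\gamma\ell\ge4k+1$, and consider the word of types
$$P=(1\,2\,3\cdots k\,c)^\ell\,(2\,1\,3\cdots k\,c),$$
of length $L$. The pair $2\,1$ occurs only once in $P$, and the first $k$ letters do not include $c$. So no non-empty proper prefix of $P$ is a suffix, and distinct occurrences of $P$ are disjoint.

Choose deterministic signs $\sigma_i$ whose averages have upper limit $1$ and lower limit $-1$. Whenever $P$ occurs at positions $i+1,\dots,i+L$, reset $s_k$ in each of its first $\ell$ runs so that $s_1\cdots s_k=\sigma_i$. Call the new sequence $X'_n$, and its sums $Y'_n$. The types are unchanged, and given the types, any $k-1$ signs are still independent and fair. Hence the $X'_n$ are $(k-1)$-wise independent with law $\mu$.

For an occurrence starting at $i+1$, let $G$ and $G'$ be the maps that add its original and its modified letters, respectively. On the axis, they differ by a vertical translation $g_i$. By (8), the expectation of $g_i$ given the occurrence is $-\gamma\ell\sigma_i$. The point $Y_i$ is within $2R_i$ of the axis, and $G,G'$ are 1-Lipschitz. Writing $+$ for vertical translation, we obtain
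$$d\big(G'(Y_i),G(Y_i)+g_i\big)\le4R_i .$$
By induction over the occurrences,
$$d\Big(Y'_n,\;Y_n+\sum g_i\Big)\le4\sum R_i+O(1).$$
The sums run over the occurrences completed by time $n$. The term $O(1)$, a deterministic bound independent of $n$, covers an unfinished occurrence.

An occurrence at $i+1$ has probability $q=(k+1)^{-L}$ and is independent of $R_i$. Taking expectations of the heights and using (9),
$$\Big|Eh(Y'_n)+q\gamma\ell\sum_{i<n}\sigma_i\Big|\le4kqn+O(1).$$
So the expected height of $m(X'_1,\dots,X'_n)=Y'_n/n$ has upper limit at least $q$ and lower limit at most $-q$. These means stay in a fixed ball, and therefore they do not converge in distribution. $\square$

*Remark 4.* By Theorem 7, the space $Z$ does not have the splitting property. Nevertheless, Theorem 6 shows that the means of every integrable i.i.d. sample in $Z$ converge. Part (a) shows that the limit of a cyclic sample, as in Holbrook's deterministic approximation [12], can depend on its order in this setting. We do not know whether Theorem 6 extends to random sets.

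## References

[1] Z. Artstein, R. A. Vitale (1975). A strong law of large numbers for random compact sets. *Ann. Probab.* **3**, 879–882.

[2] T. Bewley, E. Kohlberg (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* **1**, 197–208.

[3] J. Bolte, S. Gaubert, G. Vigeral (2015). Definable zero-sum stochastic games. *Math. Oper. Res.* **40**, 171–191.

[4] J. Bourgain, V. Milman, H. Wolfson (1986). On type of metric spaces. *Trans. Amer. Math. Soc.* **294**, 295–317.

[5] D. Descombes, U. Lang (2015). Convex geodesic bicombings and hyperbolicity. *Geom. Dedicata* **177**, 367–384.

[6] A. Dress (1984). Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Adv. Math.* **53**, 321–402.

[7] L. van den Dries (1998). *Tame topology and o-minimal structures*. Cambridge University Press, Cambridge.

[8] A. Es-Sahib, H. Heinich (1999). Barycentre canonique pour un espace métrique à courbure négative. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709**, 355–370.

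[9] N. Etemadi (1981). An elementary proof of the strong law of large numbers. *Z. Wahrsch. Verw. Gebiete* **55**, 119–122.

[10] T. Haettel, N. Hoda, H. Petyt (2025). $\ell^p$ metrics on cell complexes. *J. London Math. Soc.* **111**.

[11] W. Herer (1992). Mathematical expectation and strong law of large numbers for random variables with values in a metric space of negative curvature. *Probab. Math. Statist.* **13**, 59–70.

[12] J. Holbrook (2012). No dice: a deterministic approach to the Cartan centroid. *J. Ramanujan Math. Soc.* **27**, 509–521.

[13] S. Ivanov, A. Lytchak (2019). Rigidity of Busemann convex Finsler metrics. *Comment. Math. Helv.* **94**, 855–868.

[14] Z. Léka, M. Pálfia (2026). Strong law of large numbers for generalized operator means II. arXiv:2608.30554.

[15] Y. Lim, M. Pálfia (2020). Strong law of large numbers for the $L^1$-Karcher mean. *J. Funct. Anal.* **279**, 108672.

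[16] A. Navas (2013). An $L^1$ ergodic theorem with values in a non-positively curved space via a canonical barycenter map. *Ergodic Theory Dynam. Systems* **33**, 609–623.

[17] S. Ohta, M. Pálfia (2015). Discrete-time gradient flows and law of large numbers in Alexandrov spaces. *Calc. Var. Partial Differential Equations* **54**, 1591–1610.

[18] N. Pischke (2026). Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439.

[19] K.-T. Sturm (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* **338**, 357–390.

[20] P. Terán (2008). On a uniform law of large numbers for random sets and subdifferentials of random functions. *Statist. Probab. Lett.* **78**, 42–49.

[21] P. Terán, I. Molchanov (2006). The law of large numbers in a metric space with a convex combination operation. *J. Theoret. Probab.* **19**, 875–898.

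[22] N. T. Thuan (2016). Approach for a metric space with a convex combination operation and applications. *J. Math. Anal. Appl.* **435**, 440–460.

[23] L. Tian, J. O. Royset (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.
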